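# On Equilibrium Pre-Commitment in Risk-Averse Stochastic Electricity Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cory-Wright and Zakeri showed that, for a fixed real-time policy, risk aversion lowers a generator's pre-commitment in a stochastic auction. They left open what happens in equilibrium. We settle this for lossless networks whose inflexible generators have firm capacities and law-invariant coherent risk measures. Without risk trading, the pre-commitment added relative to the nearest risk-neutral optimum is at most $K$ times the pre-commitment withdrawn. The constant $K$ is independent of the distribution and is sharp for every network and placement of cost bands. It can exceed one at a single node. For strictly monotone spectral measures and nondegenerate real-time prices, we give a criterion for uniqueness of equilibrium prices, which is exact on radial networks or when beliefs may differ. At a single node where only net demand is uncertain, we prove the reversed bound under risk trading. There we also give an explicit equilibrium formula, for spectral measures, continuous demand, and nested or disjoint bands.

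## 1. Introduction

A power system with much wind generation must position its slow plants before the wind is known. Stochastic dispatch [18] does so with a two-stage stochastic program. Each slow generator takes a pre-commitment setpoint, bears the cost of deviating from it, and is paid the real-time nodal price. Costs are recovered only on average, so attitudes to risk matter.

Cory-Wright and Zakeri [7] studied this auction under coherent risk measures. They proved that an equilibrium exists under a price cap, and expressed each generator's pre-commitment as a quantile of its real-time dispatch. The quantile lies below the risk-neutral one without risk trading, and above it with risk trading. Like the risk-averse newsvendor results of Choi and Ruszczyński [4], these comparisons hold the second stage fixed. However, real-time dispatch moves with the setpoints, and [7, Remark 11] leaves open whether the decrease survives in equilibrium beyond a symmetric duopoly.

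We therefore ask: *How far can risk aversion move equilibrium pre-commitment in the opposite direction?*

Related work treats complete risk markets [13, 19], a risk-averse operator [8], private forecasts [9], and numerical instances [14]. Equilibria of incomplete markets are known to be non-unique in general [1, 11]. We know of no earlier sharp comparison between equilibrium and risk-neutral pre-commitment, and of no exact uniqueness criterion for this auction.

### 1.1 Contributions and Structure

We assume a lossless network and firm capacities for the generators with deviation costs. A generator's *band* is the interval of prices at which it stays at its setpoint. A *layout* consists of the network and the generators' locations and bands. Our contributions are:

(a) A bound on equilibrium pre-commitment without risk trading, valid for all bounded distributions and all law-invariant coherent risk measures, and sharp for every layout (Theorem 8). On radial networks the constant is an integer with a combinatorial description (Proposition 9).

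(b) A criterion on the layout for unique equilibrium prices, under strictly monotone spectral measures and almost surely unique real-time prices (Theorem 11). It is also necessary if the network is radial or beliefs may differ.

(c) For one node with uncertain net demand, the reversed bound under risk trading (Theorem 12). For spectral measures, continuous demand, and nested or disjoint bands, we also obtain quantile formulas in terms of the market data alone (Theorem 15).

In particular, the conclusions of [7] can reverse in equilibrium. With $k+1$ generators at one node, arbitrarily slight common risk aversion can multiply total pre-commitment by $k$ without trading, or divide it by $k$ with trading (Proposition 13).

The paper is organized as follows:

- Section 2 describes the auction and how prices respond to setpoints.
- Section 3 treats the auctions without and with risk trading.
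- Appendix A contains the longer proofs.

## 2. Background

### Notation

We write $v^+$ and $v^-$ for the positive and negative parts of a vector, so that $v=v^+-v^-$. The norm $\|v\|$ is the $\ell_1$ norm.

The nodes form a finite set $\mathcal N$. The feasible net imports from the grid form a nonempty polytope $\mathcal T\subset\mathbb R^{\mathcal N}$. This covers every lossless DC network with line limits.

*Generator* $i\in\{1,\dots,m\}$ is located at node $n(i)$. It has a deterministic capacity $G_i>0$, a marginal cost $c_i$, and deviation costs $r_{u,i}>0$ and $0<r_{v,i}\le c_i$. Its band is
$$I_i=(a_i,b_i),\qquad a_i=c_i-r_{v,i},\quad b_i=c_i+r_{u,i}.$$

There are also finitely many *flexible units* $f$, such as wind farms or load shedding. They have no deviation costs, marginal costs $c_f\ge0$, and bounded random capacities $G_f(\omega)\geq 0$. Net demand $D(\omega)\in\mathbb R^{\mathcal N}$ is bounded and may be negative. The probability space $(\Omega,\mathbb P)$ is arbitrary.

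A layout specifies $\mathcal T$, the $n(i)$ and the $I_i$. A *market* with that layout also specifies the costs $c_i\in I_i$, the capacities, the flexible units and the distribution.

### 2.1 The Dispatch Mechanism

A setpoint is a vector $x\in\prod_i[0,G_i]$. Its real-time cost is
$$
\begin{aligned}
Q(x,\omega)=\min\ &\sum_i\big[c_iX_i+r_{u,i}(X_i-x_i)^++r_{v,i}(x_i-X_i)^+\big]+\sum_fc_fX_f\\
\text{s.t. }&\sum_{n(i)=n}X_i+\sum_{n(f)=n}X_f+\tau_n\ge D_n(\omega)\quad\forall n\in\mathcal N,\\
&\tau\in\mathcal T,\qquad 0\le X\le G(\omega).
\end{aligned}
$$
We assume that this problem is feasible in every scenario, a condition which does not involve $x$. The risk-neutral problem SLP minimizes $C(x)=\mathbb E\,Q(x,\cdot)$.

Let $p_i(\lambda)=\operatorname{median}(a_i,\lambda_{n(i)},b_i)$. At prices $\lambda$, generator $i$ produces $0$ below its band, $x_i$ inside it, and $G_i$ above it. Its profit is therefore
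$$\pi_i(x_i,\lambda)=x_i\big(p_i(\lambda)-c_i\big)+G_i(\lambda_{n(i)}-b_i)^+.\tag{1}$$

By linear programming duality, $Q(x,\omega)$ is the maximum over $\lambda\ge0$ of the concave function
$$\Lambda(\lambda;x)=\lambda\cdot D-\max_{\tau\in\mathcal T}\lambda\cdot\tau-\sum_fG_f(\lambda_{n(f)}-c_f)^+-\sum_i\pi_i(x_i,\lambda).$$
We say that the maximizers *clear* $x$. They are the subgradients of $Q$ with respect to $D$. If $\lambda$ clears $x$, then (1) gives
$$Q(x',\omega)\ge Q(x,\omega)-(x'-x)\cdot(p(\lambda)-c),\tag{2}$$
with equality exactly when $\lambda$ also clears $x'$.

### 2.2 On Setpoints and Price Moves

Let $T(\lambda)$ be the face of $\mathcal T$ that maximizes $\lambda\cdot\tau$. Let $L(\lambda)$ be the space of vectors $\nu$ for which $\nu\cdot\tau$ is constant on $T(\lambda)$. Small price changes in $L(\lambda)$ leave the face $T(\lambda)$ unchanged.

**Definition 1.** A *price move* is a pair $(\lambda,\nu)$ with $\lambda\ge0$ such that:

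- $\nu$ is a nonzero vector of inclusion-minimal support in $L(\lambda)$;
- whenever $\nu_n\ne0$, the price $\lambda_n$ is positive and is not an endpoint of a band located at $n$.

Its *impact vector* $\alpha\in\mathbb R^m$ has entries $\alpha_i=\nu_{n(i)}\mathbf 1[\lambda_{n(i)}\in I_i]$. The set of impact vectors is denoted by $\mathcal A$.

The set $\mathcal A$ depends only on the layout. It is closed under nonzero scaling, and finite up to scaling. Describing responses by the normals of a polyhedral subdivision is in the spirit of Baldwin and Klemperer [2].

**Lemma 2.** *Fix a scenario in which $x$ and $x'$ have unique clearing prices $\lambda$ and $\lambda'$. Then*
$$p(\lambda)-p(\lambda')=\alpha^1+\dots+\alpha^q,$$
*where each $\alpha^r\in\mathcal A$ satisfies $\alpha^r\cdot(x-x')<0$, and $q\ge1$ if $\lambda\ne\lambda'$.*

*Proof.* See Appendix A.1. ∎

**Lemma 3.** *Let $z$, $z+g$, $z+h$ and $z+g+h$ be setpoints, and suppose that $(\alpha\cdot g)(\alpha\cdot h)\ge0$ for all $\alpha\in\mathcal A$. Then, in every scenario,*
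$$Q(z+g)-Q(z)\le Q(z+g+h)-Q(z+h).$$

*Proof.* Fix the flexible capacities and let $D$ vary over the full-dimensional polyhedron of feasible demands. There $Q$ is continuous and convex in $D$. Hence each setpoint has a unique clearing price for almost every $D$.

By Fubini's theorem, for almost every $D$ and almost every $u\in[0,1]$, the setpoints $z+h+ug$ and $z+ug$ have unique clearing prices $\lambda$ and $\lambda'$. The vectors in Lemma 2 satisfy $\alpha^r\cdot h<0$, hence $\alpha^r\cdot g\le0$. Using (2), for almost every $u$,
$$\tfrac{d}{du}Q(z+ug)=g\cdot(c-p(\lambda'))\le g\cdot(c-p(\lambda))=\tfrac{d}{du}Q(z+h+ug).$$
Integrate over $u$, and extend to all feasible $D$ by continuity. ∎

The next lemma shows that any finite collection of price moves occurs in some market.

**Lemma 4.** *Let $(\lambda^l,\nu^l)$, $l=1,\dots,q$, be price moves with impact vectors $\alpha^l$, scaled so that each $\nu^l$ has an entry equal to $1$. There is $\varepsilon_0>0$ with the following property.*

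*Take any $G_i,\eta_l\in(0,\varepsilon_0)$ and any laws for variables $\xi_l\in(-\varepsilon_0,\varepsilon_0)$. Then one can choose flexible units and demands, with equally likely regimes $0,\dots,q$, so that for all costs $c_i\in I_i$ and all setpoints $x$:*

- *in regime $0$, the only clearing price is $0$;*
- *in regime $l\geq 1$, the clearing prices are $\lambda^l+\theta\eta_l\nu^l$, where $\theta=1$ if $\xi_l>\alpha^l\cdot x$, $\theta=0$ if $\xi_l<\alpha^l\cdot x$, and $\theta\in[0,1]$ is arbitrary otherwise.*

*Proof.* See Appendix A.2. ∎

## 3. Equilibria of the Two Risk-Averse Auctions

We work with the risk-adjusted value $U=-\rho$ of a profit.

**Definition 5.** A *spectral* measure is
$$U_\sigma(Y)=\int_0^1F_Y^{-1}(u)\,\sigma(u)\,du,$$
where $\sigma$ is a nonincreasing probability density. It is *strict* if $\sigma>0$ on $(0,1)$. A *law-invariant coherent* measure is an infimum of spectral measures.

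This is Kusuoka's representation [15], which we take as the definition when $\Omega$ has atoms. Spectral measures are additive on comonotone variables and never exceed the mean. Hence every law-invariant coherent $U$ satisfies
$$U(Y+W)\le U(Y)+\mathbb EW\qquad\text{for comonotone }Y,W.\tag{3}$$

### 3.1 Equilibrium Without Risk Trading

As in [7], the real-time market is dispatched at least cost, and generators choose their setpoints as price takers. An *equilibrium* is a setpoint $x$ together with bounded random prices $\lambda$ that clear $x$ almost surely, such that each $x_i$ maximizes $U_i(\pi_i(\cdot,\lambda))$ over $[0,G_i]$.

**Lemma 6.**

1. *If $U_i$ is law-invariant and coherent, and $x_i>0$ in an equilibrium, then $\mathbb E\,p_i(\lambda)\ge c_i$.*
2. *If $U_i$ is spectral, then $x_i$ is a best response exactly when it maximizes $x_i\,(U_i(p_i(\lambda))-c_i)$.*
3. *If $(x,\lambda)$ is a risk-neutral equilibrium, then $x'$ solves SLP exactly when $(x',\lambda)$ is a risk-neutral equilibrium.*

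*Proof.* Both terms of (1) are nondecreasing in $\lambda_{n(i)}$, so they are comonotone. This gives part 2. By optimality and (3),
$$U_i(\pi_i(0,\lambda))\le U_i(\pi_i(x_i,\lambda))\le U_i(\pi_i(0,\lambda))+x_i\,\mathbb E[p_i(\lambda)-c_i],$$
which gives part 1. For part 3, (2) yields
$$C(x')\ge C(x)-(x'-x)\cdot\mathbb E[p(\lambda)-c]\ge C(x).$$
Both inequalities are tight exactly when $(x',\lambda)$ is a risk-neutral equilibrium. ∎

**Definition 7.** A nonzero $g\in\mathbb R^m$ is an *exchange* if its multiples are the only vectors $h$ such that $\operatorname{supp}h\subseteq\operatorname{supp}g$ and $\alpha\cdot h=0$ for every $\alpha\in\mathcal A$ with $\alpha\cdot g=0$. The *exchange constant* of the layout is
$$K=\max\big\{\|g^+\|/\|g^-\|:\ g\text{ is an exchange},\ g^-\ne0\big\}.$$

There are finitely many exchanges up to scaling, and each $-e_i$ is one. Thus $0\le K<\infty$. We can now state our main result.

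**Theorem 8.** *Fix a layout.*

*(i) Take any market with this layout and any law-invariant coherent measures $U_1,\dots,U_m$. Let $x$ be an equilibrium setpoint, and let $x^0$ be the solution of SLP nearest to $x$ in Euclidean distance. Then*
$$\sum_i(x_i-x_i^0)^+\le K\sum_i(x_i^0-x_i)^+,\qquad \sum_ix_i\le\max(1,K)\sum_ix_i^0.\tag{4}$$

*(ii) Suppose that $K>0$, and let $U$ be any spectral measure other than the mean. There is a market with this layout and at most $m$ scenarios, where each generator uses $U$ or the mean, with the following properties. SLP has a unique solution $x^0\ne0$. Some equilibrium setpoint $x$ has support disjoint from that of $x^0$, and $\sum_ix_i=K\sum_ix_i^0$.*

*Consequently, risk aversion never raises total pre-commitment on a layout if and only if $K\le1$.*

The proof of (i) uses Rockafellar's conformal decomposition [20], in the manner of the sensitivity arguments of [6, 12]. Lemma 3 lets us decompose in $\mathbb R^m$, independently of the scenarios.

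*Proof.* (i) Let $d=x-x^0$. Consider the cone of vectors $h$ for which each $h_i$ is zero or has the sign of $d_i$, and each $\alpha\cdot h$, $\alpha\in\mathcal A$, is zero or has the sign of $\alpha\cdot d$. This cone is pointed and polyhedral, and it contains $d$. Hence $d=\sum_rg^r$, where the $g^r$ generate extreme rays. The constraints that are tight on an extreme ray determine it up to scaling, so each $g^r$ is an exchange.

Suppose that some $g=g^r$ is nonnegative. On its support we have $x_i>x_i^0\ge0$. By (2) and Lemma 6,
$$C(x-g)\ge C(x)+g\cdot\mathbb E[p(\lambda)-c]\ge C(x).$$
Both $g$ and $h=d-g$ lie in the cone. In particular, $x^0+g$ and $x^0+h$ lie coordinatewise between $x^0$ and $x$. Lemma 3 gives
$$C(x^0+g)-C(x^0)\le C(x)-C(x-g)\le0.$$
So $x^0+g$ solves SLP and is strictly nearer to $x$, a contradiction.

Every $g^r$ therefore has a negative entry. As there is no cancellation in any coordinate,
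$$\|d^+\|=\sum_r\|(g^r)^+\|\le K\sum_r\|(g^r)^-\|=K\|d^-\|.$$
The second inequality in (4) follows because $\sum_id_i\le(K-1)\|d^-\|$ and $d^-\le x^0$.

(ii) Let the exchange $g$ attain $K$. Choose $q=|\operatorname{supp}g|-1$ impact vectors $\alpha^l$ whose common kernel, among vectors supported in $\operatorname{supp}g$, is $\mathbb Rg$. For small $\varepsilon>0$, put
$$x^0=\varepsilon g^-,\qquad x=\varepsilon g^+,\qquad \xi_l=\alpha^l\cdot x^0=\alpha^l\cdot x.$$
Let $G_i=\varepsilon|g_i|$ on the support of $g$, and $G_i=\varepsilon$ elsewhere. In the market of Lemma 4, the prices $\lambda$ with $\theta=1/2$ in every regime clear both $x^0$ and $x$.

In regime $0$ we have $p_i(\lambda)=a_i$. If $g_i\ne0$, then some $\alpha_i^l$ is nonzero, since $e_i$ is not in the kernel. Then $p_i(\lambda)\in I_i$ in regime $l$. So $p_i(\lambda)$ is nonconstant, and $U(p_i(\lambda))<\mathbb E\,p_i(\lambda)$. We may therefore choose $c_i\in I_i$ as follows:

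- If $g_i>0$, generator $i$ is risk neutral and $c_i=\mathbb E\,p_i(\lambda)$.
- If $g_i<0$, it uses $U$, and $U(p_i(\lambda))<c_i<\mathbb E\,p_i(\lambda)$.
- If $g_i=0$, it is risk neutral and $c_i>\mathbb E\,p_i(\lambda)$.

By Lemma 6, $(x,\lambda)$ is an equilibrium and $(x^0,\lambda)$ is a risk-neutral equilibrium.

Let $x'$ solve SLP. By Lemma 6, $x'-x^0$ vanishes wherever $g_i\le0$, and $\lambda$ clears $x'$. The latter forces $\alpha^l\cdot(x'-x^0)=0$ for all $l$. Thus $x'-x^0$ is a multiple of $g$ that vanishes where $g$ is negative, so $x'=x^0$. ∎

We next evaluate $K$. A *transport network* is a connected network whose flows are restricted only by positive line limits. Every radial DC network is one, as is a single node.

On such a network, a *pool* is a set
$$H=\{i:\ n(i)\in Z,\ t\in I_i\},$$
where $Z$ is a connected set of nodes and $t>0$ is not an endpoint of a band located in $Z$. A *fork of size $k$* consists of distinct generators $j,i_1,\dots,i_k$ and pools $H_1,\dots,H_k$ with
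$$H_l\cap\{j,i_1,\dots,i_k\}=\{j,i_l\}\qquad(l=1,\dots,k).$$
We call $i_1,\dots,i_k$ its *prongs*. Each prong can replace $j$ in a situation where the other prongs cannot.

**Proposition 9.** *On a transport network, the impact vectors are the nonzero multiples of indicator vectors of pools. The constant $K$ is the largest size of a fork, or $0$ if there is none.*

*Proof.* On the face $T(\lambda)$, lines that join unequal prices are saturated and all other lines are free. So $L(\lambda)$ consists of the vectors that are constant on each component $Z$ of the graph of equal-price lines. Its vectors of minimal support are the multiples of the $\mathbf 1_Z$. Conversely, each pool arises from the move $(t\mathbf 1_Z,\mathbf 1_Z)$. This proves the first claim.

Let $k$ be the largest fork size. A fork yields the exchange $e_{i_1}+\dots+e_{i_k}-e_j$, so $K\ge k$.

Now let $g$ be an exchange with entries of both signs. Each $i\in\operatorname{supp}g$ lies in a pool over which $g$ sums to zero, since otherwise $h=e_i$ violates Definition 7. Choose a minimal family $\mathcal H$ of such pools covering $\{i:g_i>0\}$. Each member contains a positive coordinate that lies in no other member. Hence, if $g_j<0$, the members containing $j$ give a fork, so there are at most $k$ of them. Therefore
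$$\|g^+\|\le\sum_{H\in\mathcal H}\sum_{i\in H}g_i^+=\sum_{H\in\mathcal H}\sum_{j\in H}g_j^-\le k\|g^-\|.\qquad∎$$

**Remark 10.** On a transport network $K\le m-1$. Thus total pre-commitment cannot rise in any duopoly there, symmetric or not. The same holds at a single node for any number of generators whose bands form a chain under inclusion.

Loop flows change this. Take a triangle with reactances $z_{12}=M-1>0$ and $z_{13}=z_{23}=1$, in which the limit on line 3–1 is not redundant. The flow on that line is $(M\tau_1+\tau_2)/(M+1)$. Place one generator at node 1 and one at node 2, with bands containing $M$ and $1$ respectively. Then $\lambda=\nu=(M,1,0)$ is a price move and $(-1,M)$ is an exchange, so $K\ge M$.

We now turn to uniqueness. Call a market *regular* if every setpoint has an almost surely unique clearing price. This holds, for example, if $D$ has a density conditional on the flexible capacities. Call a layout *sign-consistent* if
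$$\det(\alpha^i_j)_{i,j\in J}\ge0$$
for every set $J$ of generators and all $\alpha^i\in\mathcal A$ with $\alpha^i_i=1$.

In the next theorem, a *profile* assigns to each generator a strict spectral measure. That measure may be computed under a private belief $\mathbb P_i$ equivalent to $\mathbb P$.

**Theorem 11.** *Every regular market has an equilibrium for every profile. Moreover:*

*(i) Suppose that the market is regular and its layout is sign-consistent. Let $(x,\lambda)$ and $(x',\lambda')$ be equilibria for profiles $U$ and $U'$, where $U_i\le U_i'$ for $i$ in a set $R$ and $U_i=U_i'$ otherwise. Then either $\lambda=\lambda'$ almost surely, or $x_i<x_i'$ for some $i\in R$. In particular, equilibrium prices are unique for each profile.*

*(ii) If the layout is not sign-consistent, then some regular market and profile have two equilibria with different prices. On a transport network, one can take $\mathbb P_i=\mathbb P$ for all $i$.*

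*(iii) A layout on a transport network is sign-consistent if and only if no fork of size two has prongs with overlapping bands.*

*Proof.* See Appendix A.3. ∎

With $R=\{i\}$, part (i) is an equilibrium form of [7, Corollary 10]. If one generator becomes more risk averse and prices change, then its own pre-commitment falls.

The determinant argument comes from the theory of matrices with nonnegative principal minors [10]. Analogous uniqueness questions for congestion games were studied by Milchtaich [17] and by Meunier and Pradeau [16].

### 3.2 Equilibrium With Risk Trading

With a complete set of Arrow–Debreu securities, the auction of [7], following Ralph and Smeers [19], solves
$$\text{RASLP:}\qquad\max_x\ U(-Q(x,\cdot)),$$
where $U$ is the system's risk-adjusted value. In the next theorem, zero-cost wind may be included in net demand.

**Theorem 12.** *Consider a single node with deterministic flexible capacities, and let $U$ be law-invariant and coherent. Let $x$ solve RASLP, and let $x^0$ be the nearest solution of SLP. Then (4) holds with $x$ and $x^0$ interchanged.*

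*Proof.* Decompose $d=x^0-x$ into exchanges as in Theorem 8. It suffices to exclude a nonnegative summand $g$.

Clearing prices are subgradients of a convex function of the scalar $D$, so they are nondecreasing in $D$. Let $\lambda_u$ clear $x+ug$. Then
$$W=Q(x+g)-Q(x)=\int_0^1g\cdot(c-p(\lambda_u))\,du$$
is nonincreasing in $D$. So is $-Q(x+g)$. By (3),
$$U(-Q(x))\le U(-Q(x+g))+\mathbb EW,$$
and the optimality of $x$ gives $\mathbb EW\ge0$. Lemma 3, with $z=x$ and $h=d-g$, yields
$$C(x^0)-C(x^0-g)\ge\mathbb EW\ge0.$$
So $x^0-g$ is a nearer solution of SLP, a contradiction. ∎

For each positive integer value of $K$, both bounds can be attained with a common risk measure and a unique outcome.

**Proposition 13.** *For each $k\ge1$ there is a single-node layout with $k+1$ generators and $K=k$ that has the following property. Let all participants use $U=(1-\kappa)\mathbb E+\kappa\min$, with $\kappa>0$ sufficiently small.*

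- *In one market, total pre-commitment is $1$ under SLP and $k$ in equilibrium without trading.*
- *In another market, it is $k$ under SLP and $1$ under RASLP.*

*All of these setpoints are unique.*

*Proof.* Take generators $0,\dots,k$ of capacity $1$, with $I_0=(0,k+1)$ and $I_l=(l,l+1)$ for $l\ge1$. They form a fork of size $k$. There are no flexible units, and $D$ is uniform on $\{0,\dots,k\}$. On this space $U$ is a mean–CVaR measure, hence spectral. Put
$$r_{v,l}=\frac{k-l+1/2}{k+1},\qquad r_{v,0}=\gamma+\sum_{l\ge1}r_{v,l},\qquad\gamma\in(0,1).$$

Let the price be $0$ when $D=0$, and $l+\theta_l$ when $D=l\ge1$, with $\theta_l\in(0,1)$. These prices clear exactly the setpoints with $x_0+x_l=1$ for all $l\ge1$.

Consider any law for $D$ close to uniform, and write $w_l$ for its probability of $\{D\ge l\}$. We can choose $\theta_l\in(0,1)$ so that
$$w_{l+1}+\theta_l(w_l-w_{l+1})=r_{v,l}.$$
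Under this law, the expected value of $p_l-c_l$ is $0$ for $l\ge1$, and it is $w_1-\gamma$ for $l=0$. By Lemma 6, the unique minimizer of expected cost is $e_0$ if $w_1>\gamma$, and $e_1+\dots+e_k$ if $w_1<\gamma$.

For every setpoint, both prices and costs are nondecreasing in $D$. Hence the equilibria without trading are the risk-neutral equilibria for the law $(1-\kappa)\mathbb P+\kappa\delta_0$. Likewise, RASLP is SLP for the law $(1-\kappa)\mathbb P+\kappa\delta_k$. The first law moves $w_1$ below its true value $k/(k+1)$, and the second moves it above. In each case, choose $\gamma$ strictly between the true and the modified value. ∎

**Remark 14.** Two of our restrictions cannot simply be removed. Each example below has one generator, so $K=0$, and two equally likely scenarios.

*Firm capacity in Theorem 8.* Let $c=r_v=2$ and $r_u=1$. Let capacity and price be $(1,100)$ or $(2,3)$, with prices set by large flexible units. The profits are $98-(1-x)^+-2(x-1)^+$ and $x$, for $x\in[0,2]$. The mean is maximized at $x=1$, and the worst case at $x=2$.

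*A single node in Theorem 12.* Join two nodes by a line of capacity $1$. Put a generator with $G=c=r_v=1$ and $r_u=2$ at the first node, and a large flexible unit of cost $10$ at the second. Let $D$ be $(-2,3)$ or $(1,0)$. The costs are $20+x$ and $3-2x$. SLP chooses $x=1$, while a worst-case system chooses $x=0$.

### 3.3 Quantile Formulas in Equilibrium

Consider a single node with deterministic flexible capacities, and let $D$ have a continuous distribution function. Suppose that any two bands are nested or disjoint, and number the generators by nondecreasing band length.

Let $s(t)$ be the total capacity of the flexible units with $c_f<t$ and the generators with $b_j<t$. Take continuous nondecreasing functions $\varphi_i$ on $[0,1]$ with $\varphi_i(0)=0$ and $\varphi_i(1)=1$. We define targets $y_1,\dots,y_m$ in turn.

For $t\in I_i$, obtain $Y_{i,t}(y)$ from $y$ by applying the maps
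$$M_k(y)=\operatorname{median}(y,\ y_k,\ y+G_k)$$
for all $k<i$ with $t\in I_k$, in decreasing order of $k$. Then set
$$\Phi_i(y)=1-\frac1{b_i-a_i}\int_{a_i}^{b_i}\varphi_i\Big(\mathbb P\big(D>s(t)+Y_{i,t}(y)\big)\Big)\,dt,\qquad
y_i=\Phi_i^{-1}\Big(\frac{r_{u,i}}{r_{u,i}+r_{v,i}}\Big).$$
Each $\Phi_i$ is a continuous distribution function, so the quantile $y_i$ is well defined. Finally, for $i=m,\dots,1$, put
$$x_i=\operatorname{median}\Big(0,\ \ y_i-\sum_{j>i:\ I_j\supseteq I_i}x_j,\ \ G_i\Big).\tag{5}$$
This recursion resembles the echelon base-stock rule of Clark and Scarf [5].

**Theorem 15.** *Under the assumptions of this subsection:*

*(i) If $U_i=U_{\sigma_i}$ and $\varphi_i(u)=\int_{1-u}^1\sigma_i$, then (5) is an equilibrium setpoint without trading. If all the measures are strict, then every equilibrium has the same prices as (5).*

*(ii) If the system uses $U_\sigma$ and $\varphi_i(u)=\int_0^u\sigma$ for all $i$, then (5) solves RASLP.*

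*Proof.* Let $z_i=x_i+\sum_{j>i:\,I_j\supseteq I_i}x_j$. By (5), $z_k=M_k(z_k-x_k)$ for every $k$. The bands containing a given $t\in I_i$ form a chain, so
$$\sum_{k:\ t\in I_k}x_k=Y_{i,t}(z_i).$$
Hence, for almost every $t\in I_i$, the clearing price satisfies $\mathbb P(\lambda>t)=\mathbb P(D>s(t)+Y_{i,t}(z_i))$.

In case (i), this gives
$$U_i(p_i(\lambda))-c_i=\int_{a_i}^{b_i}\varphi_i(\mathbb P(\lambda>t))\,dt-r_{v,i}=r_{u,i}-(r_{u,i}+r_{v,i})\Phi_i(z_i).$$
If $x_i>0$, then $z_i\le y_i$ and this quantity is nonnegative. If $x_i<G_i$, then $z_i\ge y_i$ and it is nonpositive. By Lemma 6, $x$ is an equilibrium setpoint.

The market is regular, since each setpoint has non-unique prices for only finitely many values of $D$. Two generators with nested bands cannot both be prongs of a fork at a single node. Theorem 11 therefore gives uniqueness of prices.

In case (ii), $Q$ is nondecreasing in $D$. So $-U_\sigma(-Q)$ is the expected cost under the demand law with tail $y\mapsto\int_0^{\mathbb P(D>y)}\sigma$. By part (i), formula (5) gives a risk-neutral equilibrium for that law. By Lemma 6, it minimizes that expected cost. ∎

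**Remark 16.** Take one generator, with no flexible cost inside its band, and $\sigma=1-\kappa\beta+\kappa\mathbf 1_{[0,\beta]}$. Then $s$ is constant on the band. Put $N=(r_u+r_v)(1+\kappa(1-\beta))$.

- Without trading, $y_1$ is the $r_u/N$ quantile of $D-s$, provided that $r_u/N\le\beta$.
- With trading, it is the $1-r_v/N$ quantile, provided that $r_v/N\le\beta$.

These are the quantile levels of [7, Propositions 9 and 14].

## 4. Conclusion

When a risk-averse generator withdraws pre-commitment, several others may be needed to replace it. The exchange constant measures the worst case of this effect exactly, for lossless networks with firm generator capacities and no risk trading. On radial networks, forks determine both this constant and whether prices are unique in all regular markets with strict spectral measures.

We have not treated transmission losses or bounded the effect of risk trading on congested networks. On meshed networks with common beliefs, we have shown only that sign-consistency is sufficient for uniqueness.

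## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 2

Call $0$, the band endpoints at $n$, and the flexible costs at $n$ the *breakpoints* of node $n$. Subdivide the orthant $\lambda\ge0$ by the normal fan of $\mathcal T$ and by the hyperplanes on which some $\lambda_n$ equals a breakpoint of $n$. This gives a finite polyhedral complex $\mathcal C$, independent of $x$ and $\omega$. The function $\Lambda(\cdot;x)$ is affine on each cell, so its set of maximizers is a convex union of cells.

*Edges are price moves.* Take a bounded edge with midpoint $\bar\lambda$ and endpoint difference $\nu$. Its direction space is
$$\{\nu'\in L(\bar\lambda):\ \nu'_n=0\text{ whenever }\bar\lambda_n\text{ is a breakpoint of }n\}=\mathbb R\nu.$$
Thus $\nu$ has minimal support in $L(\bar\lambda)$, and $(\bar\lambda,\nu)$ is a price move. The change of $p$ along the edge is its impact vector.

*Perturbation.* A unique maximizer of a polyhedral concave function survives small linear perturbations. We may therefore perturb $D$ without changing $\lambda$ or $\lambda'$. In particular, $D$ is interior to the set of feasible demands. So, for every setpoint, the set of maximizers is bounded and is the convex hull of the optimal vertices.

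Let $d=x-x'$ and $x(s)=x'+sd$. Two vertices $v\neq w$ have equal values at $x(s)$ exactly when $(v-w)\cdot D$ equals a certain affine function of $s$. A tie at $s=0$ or $s=1$ thus confines $D$ to a hyperplane. A tie of three affinely independent vertices, at any $s$, confines a rank-two linear image of $D$ to a line. Perturb $D$ to avoid these finitely many null sets.

*The path.* Each pair of vertices now ties for at most one $s$. The maximizer is a single vertex, except at finitely many $s\in(0,1)$. At these values the maximizers form a segment made of edges. On that segment,
$$\Lambda(\cdot;x(s'))=\text{const}-(s'-s)\,d\cdot p(\cdot).$$
This function is concave for $s'$ on both sides of $s$, so $d\cdot p$ is affine on the segment. It is not constant, because the endpoints do not tie at $s'=0$.

As $s'$ increases through $s$, the maximizer therefore passes from the endpoint with the larger value of $d\cdot p$ to the other endpoint. Along each edge in between, $d\cdot p$ strictly decreases. Concatenating all these edges gives a path from $\lambda'$ to $\lambda$ whose impact vectors have the required properties. ∎

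### A.2 Proof of Lemma 4

In regime $0$, make net demand so negative that every balance constraint is slack.

Now fix a regime $l\ge1$ and drop its index. Let $S=\operatorname{supp}\nu$, choose $n_0$ with $\nu_{n_0}=1$, and choose $\tau^0$ in the relative interior of $T(\lambda)$. The flexible units available in this regime are:

- at each $n\notin S$, one unit of capacity $2$ and cost $\lambda_n$;
- at $n_0$, two units of capacity $1$, with costs $\lambda_{n_0}$ and $\lambda_{n_0}+\eta$.

Set
$$D_n=\tau_n^0+\sum_{i:\ n(i)=n,\ b_i\le\lambda_n}G_i+\mathbf 1[n\notin S]+(1+\xi)\,\mathbf 1[n=n_0].$$

Given $x$, let generator $i$ produce $0$ if $\lambda_{n(i)}\le a_i$, $x_i$ if $\lambda_{n(i)}\in I_i$, and $G_i$ otherwise. Let $v_n$ be the total output at $n$ of the generators in the middle case, so that $\nu\cdot v=\alpha\cdot x$. Let the two units at $n_0$ produce $1+\xi-\alpha\cdot x$ in merit order. Exact balance on $S$ then requires
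$$\tau_n-\tau_n^0=-v_n+(\alpha\cdot x)\,\mathbf 1[n=n_0]\qquad(n\in S).$$
The right-hand side is orthogonal to $\nu$ and has size $O(\varepsilon_0)$.

The direction space of $T(\lambda)$ is $L(\lambda)^\perp$. Its projection onto $\mathbb R^S$ is the orthogonal complement of
$$\{\nu'\in L(\lambda):\ \operatorname{supp}\nu'\subseteq S\}=\mathbb R\nu.$$
So, for small $\varepsilon_0$, some $\tau$ in the relative interior of $T(\lambda)$ has the required entries and lies within $O(\varepsilon_0)$ of $\tau^0$. The units outside $S$ then balance their nodes with outputs in $(0,2)$.

For small $\varepsilon_0$, each price listed in the lemma is nonnegative and has the same face $T$ as $\lambda$. It also has the same position as $\lambda$ relative to the band endpoints at each node. It therefore satisfies complementary slackness with this dispatch. Hence the dispatch is optimal and the listed prices clear $x$.

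Conversely, every clearing price satisfies complementary slackness with this dispatch. It lies in $L(\lambda)$, because $\tau$ is relatively interior to $T(\lambda)$. It agrees with $\lambda$ outside $S$, because the units there are partly loaded. So it has the form $\lambda+\theta\eta\nu$. The output $1+\xi-\alpha\cdot x\in(0,2)$ at $n_0$ then restricts $\theta$ as stated. ∎

### A.3 Proof of Theorem 11

Part 2 of Lemma 6 also holds under private beliefs, since it uses only comonotone additivity.

*Existence.* A unique clearing price is a vertex of $\mathcal C$. It is strictly better than the other vertices, so it remains the unique clearing price at nearby setpoints. In a regular market, write $\lambda(x)$ for the almost surely unique price. By bounded convergence, $U_i(p_i(\lambda(x)))$ is continuous in $x$. Brouwer's theorem gives a fixed point of
$$x_i\mapsto\operatorname{median}\big(0,\ x_i+U_i(p_i(\lambda(x)))-c_i,\ G_i\big)\qquad(i=1,\dots,m),$$
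and this is an equilibrium.

*Part (i).* Let $d=x-x'$. Suppose that $d_i\ge0$ on $R$ and that $\mathbb P(\lambda\ne\lambda')>0$.

If $d_i>0$, Lemma 6 gives
$$U_i'(p_i(\lambda))\ge U_i(p_i(\lambda))\ge c_i\ge U_i'(p_i(\lambda')).$$
If $d_i<0$, then $U_i=U_i'$ and the inequalities reverse. So, for all $i$,
$$d_i\big(U_i'(p_i(\lambda))-U_i'(p_i(\lambda'))\big)\ge0.\tag{6}$$

The pair $(\lambda,\lambda')$ takes finitely many values almost surely. For each value of positive probability, fix a decomposition from Lemma 2. Let $\mathcal M$ be the nonempty set of impact vectors used. Each $\alpha\in\mathcal M$ satisfies $\alpha\cdot d<0$. Hence
$$J=\{i:\ d_i\alpha_i\ne0\text{ for some }\alpha\in\mathcal M\}$$
is nonempty.

Fix $i\in J$, and suppose that $d_i\alpha_i\le0$ for all $\alpha\in\mathcal M$. Then $d_i(p_i(\lambda)-p_i(\lambda'))\le0$ almost surely, and the inequality is strict with positive probability. Since $U_i'$ is strict and its belief is equivalent to $\mathbb P$, this contradicts (6).

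Thus some $\alpha\in\mathcal M$ has $d_i\alpha_i>0$. Put $\alpha^i=\alpha/\alpha_i$, so that $\alpha^i_i=1$ and $d_i(\alpha^i\cdot d)<0$. Only coordinates in $J$ contribute to $\alpha^i\cdot d$. So the matrix $B=(\alpha^i_j)_{i,j\in J}$ satisfies $(B+\Theta)d_J=0$ for some positive diagonal matrix $\Theta$. Therefore
$$0=\det(B+\Theta)=\sum_{S\subseteq J}\det B_{SS}\prod_{i\in J\setminus S}\Theta_{ii}.$$
The term with $S=\emptyset$ is positive, so some principal minor of $B$ is negative. This contradicts sign-consistency.

*Part (ii).* A real matrix with negative determinant has a negative real eigenvalue. Take a corresponding eigenvector $d$ of a violating matrix, extend it by zeros, and relabel its support as $\{1,\dots,q\}$. We obtain impact vectors with
$$\alpha_l^l=1,\qquad d_l(\alpha^l\cdot d)<0\qquad(l=1,\dots,q).$$
Let $v_{ii}=V$ and $v_{il}=1$ for $l\ne i$. For large $V>1$,
$$d_i\sum_lv_{il}\,\alpha_i^l\,(\alpha^l\cdot d)<0\qquad(i=1,\dots,q).\tag{7}$$

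Apply Lemma 4 with each $\xi_l$ uniform on $(-\varepsilon_0,\varepsilon_0)$. The resulting market is regular. Let $G_i=\varepsilon|d_i|$ for $i\le q$ and $G_i=\varepsilon$ otherwise. Take $\varepsilon$ so small that all $G_i<\varepsilon_0$ and $|\alpha^l\cdot z|<\varepsilon_0$ for all setpoints $z$. Put $x=\varepsilon d^+$ and $x'=\varepsilon d^-$.

Let generator $i\le q$ be risk neutral under a belief that gives regime $l$ weight $w_{il}>0$ and keeps the conditional laws. Then
$$U_i(p_i(\lambda(x)))-U_i(p_i(\lambda(x')))=-\frac{\varepsilon}{2\varepsilon_0}\sum_{l\ge1}w_{il}\,\eta_l\,\alpha_i^l\,(\alpha^l\cdot d).$$
Choose the weights so that $w_{il}\eta_l$ is proportional to $v_{il}$. By (7), the difference has the sign of $d_i$. Choose $c_i$ strictly between the two values on the left.

Make the other generators risk neutral, with $c_i$ so close to $b_i$ that they never pre-commit. This is possible because of regime $0$. By Lemma 6, both $x$ and $x'$ are equilibrium setpoints. Their prices differ because $\alpha^l\cdot d\ne0$.

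On a transport network, take the moves to be $(t_l\mathbf 1_{Z_l},\mathbf 1_{Z_l})$. After a small perturbation and relabelling, $t_1<\dots<t_q$. Let $\eta_l=\eta V^l$, with $\eta$ so small that all $\eta_l<\varepsilon_0$ and the intervals $[t_l,t_l+\eta_l]$ are disjoint.

For generator $i$, give regime $l\ge1$ the unnormalized weight $V^{-l}v_{il}$ if $n(i)\in Z_l$. Give weight $1$ to every other regime; its price there is zero. These weights have the required proportions wherever $\alpha^l_i\ne0$.

Sort the regimes by the price at $n(i)$. This order does not depend on the setpoint, and the weights are nonincreasing along it. After normalization they define a positive nonincreasing step density $\sigma_i$, with $q+1$ steps of equal length. Under the common law $\mathbb P$, the measure $U_{\sigma_i}$ assigns to $p_i(\lambda(\cdot))$ the same values as the belief above. The two equilibria therefore persist.

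*Part (iii).* Suppose that a fork $j,i_1,i_2$ has prongs with overlapping bands. The three bands then meet pairwise, so they share an open interval. Taking $Z=\mathcal N$ gives a pool that contains all three generators. With columns ordered $i_1,j,i_2$, this pool and the two pools of the fork give
$$\det\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}=-1.$$

For the converse we use the following consequence of the characterization of distance-hereditary graphs by Bandelt and Mulder [3]. A *domino* is a six-cycle with one chord joining opposite vertices.

> *A finite bipartite graph with at least one edge, no induced cycle of length at least six, and no induced domino has a vertex of degree one or two vertices with the same nonempty neighbourhood.*

Let $B$ be a violating matrix of least order. By Proposition 9, it is the incidence matrix of some pools and generators. Its bipartite graph has no two vertices with the same neighbourhood, because $B$ is nonsingular. It also has no vertex of degree one. Otherwise some row or column would contain only its diagonal entry, and deleting that index would preserve the determinant. So the graph contains an induced domino or an induced cycle of length at least six.

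A domino consists of a fork of size two and a third pool containing all three generators. The bands of its prongs therefore overlap.

In an induced cycle, choose a generator $j$ with the smallest $b_j$. Its two neighbouring pools, and the next generators $i_1$ and $i_2$ along the cycle, form a fork. Both prongs' bands meet $I_j$ and end no earlier than $b_j$. Hence they overlap just below $b_j$. ∎

## References

[1] I. Abada, G. de Maere d'Aertrycke, Y. Smeers. On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach. *Math. Program.* 165 (2017) 5–69.

[2] E. Baldwin, P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87 (2019) 867–932.

[3] H.-J. Bandelt, H. M. Mulder. Distance-hereditary graphs. *J. Combin. Theory Ser. B* 41 (1986) 182–208.

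[4] S. Choi, A. Ruszczyński. A risk-averse newsvendor with law invariant coherent measures of risk. *Oper. Res. Lett.* 36 (2008) 77–82.

[5] A. J. Clark, H. Scarf. Optimal policies for a multi-echelon inventory problem. *Management Sci.* 6 (1960) 475–490.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34 (1986) 251–264.

[7] R. Cory-Wright, G. Zakeri. On stochastic auctions in risk-averse electricity markets with uncertain supply. arXiv:1804.08815.

[8] N. Dahlin, R. Jain. A risk aware two-stage market mechanism for electricity with renewable generation. arXiv:2003.06119.

[9] V. Dvorkin, J. Kazempour, P. Pinson. Electricity market equilibrium under information asymmetry. arXiv:1905.09793.

[10] M. Fiedler, V. Pták. Some generalizations of positive definiteness and monotonicity. *Numer. Math.* 9 (1966) 163–172.

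[11] H. Gérard, V. Leclère, A. Philpott. On risk averse competitive equilibrium. *Oper. Res. Lett.* 46 (2018) 19–26.

[12] F. Granot, A. F. Veinott Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10 (1985) 471–497.

[13] T. Hübner. On the design of stochastic electricity auctions. arXiv:2604.13603.

[14] J. Kazempour, P. Pinson. Effects of risk aversion on market outcomes: a stochastic two-stage equilibrium model. *Proc. PMAPS*, 2016.

[15] S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.* 3 (2001) 83–95.

[16] F. Meunier, T. Pradeau. The uniqueness property for networks with several origin-destination pairs. arXiv:1206.5120.

[17] I. Milchtaich. Topological conditions for uniqueness of equilibrium in networks. *Math. Oper. Res.* 30 (2005) 225–244.

[18] G. Pritchard, G. Zakeri, A. Philpott. A single-settlement, energy-only electric power market for unpredictable and intermittent participants. *Oper. Res.* 58 (2010) 1210–1219.

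[19] D. Ralph, Y. Smeers. Risk trading and endogenous probabilities in investment equilibria. *SIAM J. Optim.* 25 (2015) 2589–2611.

[20] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, 104–127.
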